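# High Confidence Off-Policy Evaluation with the Observed Range

Claude

*Autonomous unpublished manuscript*

## Abstract

Many finite-sample guarantees for off-policy evaluation need an a priori bound on the importance weights. This bound is typically exponential in the horizon and far above any weight in the data. We show that it can be read from the data instead. Any confidence procedure that is valid for bounded weights can be run with an observed range, provided that one trajectory is deleted and two others are treated as unknown. Its error probability grows by a factor of at most $\pi/2$, and this constant is sharp. The result allows any horizon, any number of behavior policies, and missing support. The observed range is within a factor of 2 of the best range available to someone who knows the environment, and this factor is also sharp.

## Introduction

This paper asks whether the largest *possible* importance weight can be replaced by the largest *observed* one. The question comes from the mountain car example of Thomas, Theocharous, and Ghavamzadeh (2015). There the a priori range of the importance weighted returns is about $10^{9.4}$, while the largest of 100,000 observations is about 316.

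Those authors avoid the range by collapsing the upper tail, which can only lower a mean. This works for lower bounds on the means of nonnegative variables. It stops working once we subtract a baseline, use a doubly robust estimator, or estimate the difference between two new policies. Guarantees for such estimators, and for functionals other than the mean, therefore often assume a known bound on the weights (Jiang and Li 2016; Huang et al. 2021; Karampatziakis, Mineiro, and Ramdas 2021; Bourigault and Bourigault 2026).

Taken literally, the question has a negative answer. The answer becomes positive if each running weight is adjusted using the probabilities of the actions that were not taken. We call the largest adjusted weight in a trajectory its *peak*. We show that a trajectory with peak at most $c$ could equally have come from another behavior policy, in the same environment, whose weights never exceed $c$. We then find the exact price of taking $c$ to be the largest peak in the data. To our knowledge, this is the first result that removes the bounded-weight assumption from an arbitrary procedure.

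Below we construct the peak, prove the main theorem, derive three explicit bounds, and show that the peak cannot be made much smaller.

## Preliminaries

A trajectory consists of $T$ states and actions, followed by a return $R\in[0,1]$. Shorter trajectories are padded. The environment and the policies may depend on the whole history.

The data are $n$ independent trajectories, the $i$th generated by a behavior policy $\pi_i$. The evaluation policy is $\pi_e$. These policies are known and fixed in advance. We write $P_i$ and $P_e$ for their trajectory laws, and $\rho$ for the expected return of $\pi_e$. The symbol $\pi$ without a subscript is the number.

At history $h_t$, let $w_t(a)=\pi_e(a|h_t)/\pi_i(a|h_t)\in[0,\infty]$. The *running weights* are $W_0=1$ and $W_t=W_{t-1}w_t(a_t)$. We make no assumption about supports.

A behavior policy with trajectory law $Q$ is *$c$-bounded* if $P_e\le cQ$. Its running weights are then at most $c$, and importance sampling is unbiased.

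We attach to each action an independent uniform variable $\xi_t\in(0,1)$, which the environment ignores, and we regard it as part of the action. It can be drawn after the data are collected. All spaces are standard Borel and all procedures are measurable.

## Computing a Range from a Trajectory

At step $t$, compare the probabilities that the two policies give to actions whose ratio is at least that of the action taken, splitting ties with $\xi_t$:

$$m_t:=\frac{\pi_e\big(w_t>w_t(a_t)\mid h_t\big)+\xi_t\,\pi_e\big(w_t=w_t(a_t)\mid h_t\big)}{\pi_i\big(w_t>w_t(a_t)\mid h_t\big)+\xi_t\,\pi_i\big(w_t=w_t(a_t)\mid h_t\big)}.$$

Set $m_t=\infty$ if the denominator vanishes. The *peak* of the trajectory is

$$M:=\max_{1\le t\le T}W_{t-1}m_t .$$

Computing it takes one pass over the actions at each visited state. The quantity $m_t$ is the barycenter used in martingale embeddings by Dubins and Gilat (1978) and Azéma and Yor (1979), and identity (3) below is essentially theirs. We use it to build a policy.

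**Lemma 1.** *For each $c\ge1$ there is a $c$-bounded policy $\pi_i^c$, determined by $\pi_i$ and $\pi_e$ alone, whose trajectory law in every environment is*

$$P_i^c(A)=P_i(A,\ M\le c)+\tfrac1c\,P_e(A,\ M>c).\tag{1}$$

*On $\{M\le c\}$ its running weights equal those of $\pi_i$. Moreover,*

$$P_e(M>c)=c\,P_i(M>c).\tag{2}$$

*Proof.* Fix a history and drop it from the notation. Under $\pi_i$, the denominator $U$ of $m$ is uniform on $(0,1)$. Also $w=w^\downarrow(U)$, where $w^\downarrow$ is the decreasing rearrangement of $w$. The numerator is $\Lambda(U)$, where

$$\Lambda(u)=\pi_e(w=\infty)+\int_0^u w^\downarrow .$$

The function $\Lambda(u)/u$ is continuous and nonincreasing on $(0,1]$, is at least $w^\downarrow(u)$, and equals 1 at $u=1$. Hence $m\ge\max\{1,w\}$.

For $y\ge1$, the event $\{m>y\}$ is, $\pi_i$-almost surely, of the form $\{U<u_0\}$. If $u_0>0$, then $\pi_e(m>y)=\Lambda(u_0)=yu_0$. If $u_0=0$, then $\Lambda(u)\le yu$ for all $u$, so $\pi_e(m>y)=\pi_e(w=\infty)=0$. In both cases

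$$\pi_e(m>y)=y\,\pi_i(m>y).\tag{3}$$

Let $\sigma$ be the first step with $W_{t-1}m_t>c$. Up to and including step $\sigma$, let $\pi_i^c$ give the action $(a,\xi)$ the density

$$\begin{cases}\pi_i(a|h_t)&\text{if }W_{t-1}\,m_t(a,\xi)\le c,\\ W_{t-1}\,\pi_e(a|h_t)/c&\text{otherwise.}\end{cases}$$

After step $\sigma$, let it follow $\pi_e$. For $t\le\sigma$ we have $W_{t-1}\le c$, because $m\ge w$. So (3) with $y=c/W_{t-1}$ shows that the density integrates to one. If $W_{t-1}=0$, the density is just $\pi_i$.

On $\{M\le c\}$ the action probabilities are those of $\pi_i$, and all running weights are at most $c$. On $\{M>c\}$ the product of the action probabilities is $c^{-1}\prod_t\pi_e(a_t|h_t)$. This proves (1) and $c$-boundedness. Taking total masses in (1) gives (2). ■

We call $\pi_i^c$ the *handover policy*. Like a defensive mixture (Hesterberg 1995), it bounds the weights by sometimes following $\pi_e$. However, it is never executed.

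The *observed range*, $\hat M$, is the largest of the $n$ peaks. Equation (2) has three immediate consequences.

**1)** If every $\pi_i$ is $b$-bounded, then $\hat M\le b$ almost surely. So the observed range never exceeds a valid a priori bound.

**2)** With one behavior policy and an atomless peak, the unseen mass $P_e(M>c)$ at $c=\hat M$ is exactly $\hat M$ times a $\mathrm{Beta}(1,n)$ variable.

**3)** If $P_e\ll P_i$, integrating (2) as in Doob's inequality gives $\mathbb E[M^2]\le4\,\mathbb E[W_T^2]$, whatever the horizon. With one behavior policy and $\mathbb E[W_T^2]<\infty$, it follows that $\hat M=o(\sqrt n)$ almost surely.

## Confidence Bounds

We first describe three existing approaches.

**Nonnegativity:** Winsorization (Thomas, Theocharous, and Ghavamzadeh 2015), optimized betting (Ming et al. 2026), and Gaffke's bound (Vlassis and Thomas 2026) need no range. They bound the mean of a nonnegative variable from below. Our second case study shows that, applied to importance weighted returns, they can lose a factor of order $\sqrt n$.

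**Using the full behavior policy:** The closest work is for contextual bandits. Waudby-Smith et al. (2022) truncate a reward predictor action by action, at a level fixed before each observation. Kuzborskij et al. (2021) resample actions at the observed contexts. Each method treats one estimator. In the sequential setting, Wang (2026) studies optimal certification of improvement when the possible episodes form a finite tree.

**Empirical maxima:** Bottou et al. (2013) suggest clipping at the fifth largest observed weight, as a heuristic. Caffo, Booth, and Davison (2002) use the observed maximum in rejection sampling, with asymptotic guarantees.

We want a finite-sample statement that covers every estimator and every target. Let $\psi$ be any quantity determined by the environment and $\pi_e$. A *bounded-weight procedure* takes a number $c$, a list of behavior policies, and one trajectory from each, and returns a set. It has *level $\delta$* if the set misses $\psi$ with probability at most $\delta$ whenever the trajectories are independent and the policies are $c$-bounded. The procedure may be randomized.

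Given such a procedure and an integer $j\ge0$, define a set $\mathcal C_j$ as follows.

1. Delete the trajectory with the largest peak, breaking ties at random, and set $c=\hat M$.
2. Run the procedure on the remaining trajectories, labeled with the policies $\pi_i^c$. Their importance weights do not change.
3. Take the union of the outputs over all ways of replacing at most $j$ of these trajectories by others with running weights at most $c$. The procedure's own randomness is held fixed.

For $j=0$ the last step does nothing. For the inequalities considered below, it adds a closed-form term.

**Theorem 1.** *For every bounded-weight procedure of level $\delta$, and arbitrary behavior policies,*

$$\Pr(\psi\notin\mathcal C_j)\le f_j(\delta):=\int_0^\infty\min\Big\{e^{-g},\ \frac{\delta}{\sum_{k=0}^j g^k/k!}\Big\}\,dg .\tag{4}$$

*In particular,*

$$f_0(\delta)=\delta\big(1+\ln(1/\delta)\big),\qquad f_2(\delta)\le\frac\pi2\,\delta .$$

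*For every $j$ and $\delta\in(0,1)$, no smaller number can replace $f_j(\delta)$ for all $n$ and all procedures.*

*Proof.* Give trajectory $l$ the key $K_l=(M_l,\zeta_l)$, where the $\zeta_l$ are independent uniform variables, and order keys lexicographically. Let $I$ be the index of the largest key. For a key value $z$, put

$$q_l(z)=\Pr(K_l>z),\qquad G(z)=-\sum_{l=1}^n\ln\big(1-q_l(z)\big).$$

Then $e^{-G(z)}=\Pr(K_I\le z)$. The keys are atomless, so $G(K_I)$ is exponential with mean one.

Condition on $I=i$ and $K_i=z$, and let $c$ be the first coordinate of $z$. The other trajectories are now independent, with laws $P_l(\cdot\mid K_l<z)$. Let $\varphi$ be the conditional probability that $\psi\notin\mathcal C_j$.

Since $K_l<z$ implies $M_l\le c$, equation (1) gives probability measures $\nu_l$ such that

$$P_l^c=(1-q_l(z))\,P_l(\cdot\mid K_l<z)+q_l(z)\,\nu_l .$$

Independently for each $l\ne i$, with probability $q_l(z)$, replace trajectory $l$ by a draw from $\nu_l$. The new data have law $\bigotimes_{l\ne i}P_l^c$, so the procedure misses $\psi$ on them with probability at most $\delta$.

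Let $J$ be the number of replacements. Under our conditioning, $J$ is independent of the original data and of the procedure's randomness. If $\psi\notin\mathcal C_j$ and $J\le j$, then the procedure misses $\psi$ on the new data. Therefore

$$\varphi\cdot\Pr(J\le j)\le\delta .$$

A $\mathrm{Bernoulli}(q)$ variable is stochastically smaller than a Poisson variable with mean $-\ln(1-q)$. Writing $g=G(z)$, we obtain

$$\Pr(J\le j)\ge e^{-g}\sum_{k=0}^j\frac{g^k}{k!},\qquad\text{so}\qquad \varphi\le\min\Big\{1,\ \frac{\delta e^{g}}{\sum_{k=0}^j g^k/k!}\Big\}.$$

Averaging over the exponential law of $G(K_I)$ proves (4).

For $j=0$, split the integral at $g=\ln(1/\delta)$. For $j=2$, use

$$\int_0^\infty\frac{dg}{1+g+g^2/2}=\Big[2\arctan(1+g)\Big]_0^\infty=\frac\pi2 .$$

Sharpness is proved in the appendix. ■

**Remark 1:** As $\delta\to0$, the ratio $f_j(\delta)/\delta$ increases to $\int_0^\infty dg/\sum_{k\le j}g^k/k!$. This limit is infinite for $j\le1$ and decreases to 1 as $j\to\infty$. Two replacements are thus the fewest that give a constant factor in this construction.

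**Remark 2:** The proof of (4) also applies to any finite statistic of a trajectory that is at least $M$. When all the ratios are finite and there are finitely many actions, $\max_{t,a}W_{t-1}w_t(a)$ is such a statistic, and it does not involve $\xi$.

**Remark 3:** Theorem 1 needs independence. If the policies are chosen adaptively and the procedure allows this, Lemma 1 still gives a valid method. Use the smallest $c=2^k\ge\hat M$ with $k\ge1$, at level $\delta/(k(k+1))$. On $\{\hat M\le2^k\}$, the law of the data agrees with its law under the handover policies, so a union bound over $k$ gives error at most $\delta$.

We now give three explicit bounds. Throughout, $\ell:=\ln(\pi/\delta)$.

Let $X$ be a function of a trajectory and its running weights. Suppose that it is unbiased for $\psi$ under every $c$-bounded policy, and that it lies in a fixed interval of length $r(c)$ when the running weights are at most $c$. Examples include the following.

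- With a baseline $\beta\in[0,1]$, the estimator $\beta+W_T(R-\beta)$ has $r(c)=c$.
- The doubly robust estimator $\hat V_1+\sum_tW_t(\hat V_{t+1}-\hat Q_t)$ has $r(c)=1+2Tc$. Here $\hat Q_t\in[0,1]$ is a fixed predictor of the return, $\hat V_t$ is its average under $\pi_e$, and $\hat V_{T+1}=R$.
- The difference of the importance weighted returns of two policies has $r(c)=4c$, if $\pi_e$ is their equal mixture over trajectories.

**Corollary 1.** *Let $n\ge3$, and let $\bar X$ and $V$ be the sample mean and unbiased sample variance of $X$ over the $n-1$ retained trajectories. With probability at least $1-\delta$,*

$$\psi\ \ge\ \bar X-\sqrt{\frac{2V\ell}{n-1}}-\frac{r(\hat M)}{n-2}\Big(\frac{7\ell}{3}+2\sqrt\ell+2\Big).$$

*The symmetric upper bound also holds with probability at least $1-\delta$.*

*Proof.* Consider $N$ independent variables with mean $\psi$ in an interval of length $r$. Theorem 11 of Maurer and Pontil (2009) states that, with probability at least $1-2e^{-\ell}$,

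$$\psi\ge\bar X-\sqrt{2V\ell/N}-\frac{7r\ell}{3(N-1)} .$$

This is a bounded-weight procedure of level $2\delta/\pi$. Replacing two values moves $\bar X$ by at most $2r/N$ and moves $\sqrt V$ by at most $r\sqrt{2/(N-1)}$. Apply Theorem 1 with $j=2$ and $N=n-1$. ■

The next bound gives a band for the whole return distribution, from any collection of behavior policies.

**Corollary 2.** *Accept each retained trajectory independently with probability $W_T/\hat M$. Let $N$ be the number accepted, $\hat F$ the empirical distribution function of their returns, and $F$ the distribution function of the return under $\pi_e$. With probability at least $1-\delta$, either $N=0$ or*

$$\sup_x|\hat F(x)-F(x)|\le\frac{\sqrt{(N+2)\ell/2}+2}{N}.$$

*Proof.* Under $c$-bounded policies, the accepted trajectories are i.i.d. from $P_e$ given their number. Massart's (1990) inequality states that $N\sup|\hat F-F|\le\sqrt{N\ell/2}$ with probability at least $1-2e^{-\ell}$. Each trajectory contributes $0$, $-F(x)$, or $1-F(x)$ to $N(\hat F(x)-F(x))$. Two replacements therefore change this sum by at most 2, and change $N$ by at most 2. Apply Theorem 1 with $j=2$. ■

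For failures that were never observed, there is no price at all. The following is an off-policy version of the rule of three.

**Corollary 3.** *Fix a set $\Phi$ of trajectories. With probability at least $1-\delta$, either some trajectory in the data lies in $\Phi$, or*

$$P_e(\Phi)<\hat M\,(1-\delta^{1/n})\le\frac{\hat M\ln(1/\delta)}{n}.$$

*Proof.* Let $c=P_e(\Phi)/(1-\delta^{1/n})$. The claim fails only if every trajectory avoids $\Phi$ and has peak at most $c$, which requires $c\ge1$. By Lemma 1, trajectory $i$ does so with probability at most $1-P_i^c(\Phi)\le1-P_e(\Phi)/c=\delta^{1/n}$. Multiply over $i$. ■

## Tightness of the Observed Range

In this section we fix one behavior policy, with trajectory law $P$. Call a possibly randomized statistic $M'$ a *range* for an environment if

$$M'\ge\max\{1,W_T\}\quad\text{and}\quad P_e(M'>c)\le c\,P(M'>c)\ \text{ for all }c\ge1 .$$

Any substitute for the peak, with values in $[1,\infty]$, must satisfy these conditions up to null sets. Indeed, if a $c$-bounded law $Q$ agrees with $P$ on $\{M'\le c\}$, then $W_T\le c$ there, and $P_e(M'>c)\le cQ(M'>c)=cP(M'>c)$.

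**Theorem 2.** *In every environment, every range $M'$ for that environment satisfies*

$$P(M>2c)\le P(M'>c)\quad\text{for all }c\ge1 .$$

*No statistic that is a range for all environments can achieve this, for all pairs of policies, with a factor below 2.*

*Proof.* Let $E=\{M>2c\}$ and $E'=\{M'>c\}$. Outside $E'$ we have $W_T\le c$. By (2),

$$2c\,P(E)=P_e(E)\le P_e(E\setminus E')+P_e(E')\le c\,P(E)+c\,P(E').$$

This gives the inequality. The second claim is proved in the appendix. ■

Corollary 1 contains a term of order $\hat M/n$. We next show that every method must pay such a term, in every environment.

**Theorem 3.** *Suppose that an interval contains $\rho$ with probability at least $1-\delta$ in every environment. Then in every environment, for each $\varepsilon\in(0,1)$, its width is at least $\varepsilon\hat M/n$ with probability at least $1-2\varepsilon-2\delta$.*

*Proof.* Let $s=\varepsilon/n$, and choose $c\ge1$ with $P(M>c)\le s\le P(M\ge c)$. Equation (2) also holds with $\ge$ in place of $>$. This follows from left limits when $c>1$ and is trivial when $c=1$.

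Using fresh copies of the $\xi_t$, mark a trajectory if $M>c$. If $M=c$, mark it with the constant probability that makes $P(\text{marked})=s$. Then $P_e(\text{marked})=cs$.

Form two new environments by setting the return of every marked trajectory to 0 and to 1, respectively. Their values of $\rho$ differ by $cs$. The data from the three environments can be coupled to coincide with probability at least $1-\varepsilon$. So, in the original environment, the interval contains both new values with probability at least $1-\varepsilon-2\delta$. Finally, $\hat M\le c$ with probability at least $1-\varepsilon$. ■

## Case Studies

Both case studies are analytical.

### Mountain Car

Thomas, Theocharous, and Ghavamzadeh obtain $10^{9.4}$ by raising the largest one-step ratio to the power $T=20$. That ratio is therefore about 2.95. Since $m_t$ is an average of one-step ratios, $\hat M$ is at most about three times the largest running weight in their data. The worst-case ratio enters once instead of twenty times. Their paper does not report running weights, so we cannot give $\hat M$ itself.

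### Why the Untaken Actions Are Needed

Consider a single decision in which $\pi_e$ always plays action 1. The behavior policy is uniform on $\{1,2\}$ in state $x$ and uniform on $\{2,3\}$ in state $x'$. Every return is 1, except that action 1 in $x'$ returns 0. Environment A always starts in $x$. Environment B starts in $x'$ with probability $\varepsilon=1/(2\sqrt n)$, so that $\rho=1-\varepsilon$ there.

Suppose that a method sees only the returns and the two policies' probabilities of the actions taken. It then observes $n$ coin flips, with bias $1/2$ in A and $(1-\varepsilon)/2$ in B. The relative entropy of the second sample from the first is at most $n\varepsilon^2=1/4$. By Pinsker's inequality, their total variation distance is below $0.36$. Hence any such lower bound that is valid in B is at most $1-1/(2\sqrt n)$ in A, with probability at least $0.64-\delta$.

This covers every bound computed from the importance weighted returns alone. In A, however, $\hat M\le2$, and Corollary 3 with $\Phi=\{R<1\}$ gives

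$$\rho\ge1-\frac{2\ln(1/\delta)}{n}.$$

For $n=10^6$ and $\delta=0.05$, the gap to the true value falls from at least $5\times10^{-4}$ to $6\times10^{-6}$. The same example shows that the unadjusted largest weight cannot take the place of $\hat M$.

## Conclusion and Future Work

We have shown that a known bound on the importance weights can be replaced by the largest peak in the data, and we have determined the price exactly. The method needs the behavior policy's full action distribution at each visited state. It also needs the original procedure to allow history-dependent behavior policies, as trajectory-wise importance sampling does.

The constant $\pi/2$ is sharp over all procedures, but particular inequalities may lose less. It would also be useful to find an analogue of the peak for ratios of state distributions, which the policies alone do not determine.

## Appendix

**Sharpness in Theorem 1.** Take one state and one decision. Let $\pi_e$ always play action 1, and let the behavior policy always play action 2. Then $M=1/\xi_1$, and the handover policy plays action 1 with probability $1/c$.

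Consider the following procedure. From the supplied policies it computes the probability $p$ that at most $j$ trajectories play action 1. It returns the empty set if this event occurs and an independent coin with bias $\min\{1,\delta/p\}$ lands heads. Otherwise it returns every possible value of $\psi$. This procedure has level $\delta$.

No trajectory in the actual data plays action 1, so $\mathcal C_j$ is empty exactly when the coin lands heads. This has probability

$$\mathbb E\min\Big\{1,\ \frac{\delta}{\Pr\big(\mathrm{Bin}(n-1,1/\hat M)\le j\mid\hat M\big)}\Big\}.$$

As $n\to\infty$, $n/\hat M$ converges in law to a unit exponential variable. By the Poisson limit and bounded convergence, the expression tends to $f_j(\delta)$. ■

**Sharpness in Theorem 2.** Fix $\varepsilon\in(0,1)$. At the first step, the behavior policy is uniform on $\{1,2\}$ and $\pi_e$ plays 1. Action 2 ends the episode. In environment A, action 1 also ends it. In environment B, action 1 leads to a second state. There the behavior policy always plays 1, while $\pi_e$ plays 2 with probability $\varepsilon$ and plays 1 otherwise. All returns are zero.

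Suppose that $M^*$ is a range for both environments. Suppose also that, in each of them, $P(M^*>Kc)\le P(M'>c)$ for every range $M'$ and all $c\ge1$.

The constant 2 is a range for A. Hence $M^*\le2K$ almost surely in A. In particular, this holds on the trajectory $(2)$, which the two environments share. Since $M^*\ge2$ on the trajectory $(1)$, we also have $K\ge1$.

In B, define $M'=2$ on $(1,1)$, $M'=\infty$ on $(1,2)$, and $M'=\max\{2,2\varepsilon/\xi_1\}$ on $(2)$. For $c\ge2$ we have $P_e(M'>c)=\varepsilon=cP(M'>c)$, so $M'$ is a range for B. It follows that, in B,

$$x:=P(M^*>2K)\le P(M'>2)=\varepsilon/2 .$$

The mass $x$ lies on $(1,1)$, whose weight is $2(1-\varepsilon)$. The range condition for $M^*$ at $c=2K$ therefore reads

$$\varepsilon+2(1-\varepsilon)x\le2Kx .$$

Thus $\varepsilon\le2(K-1+\varepsilon)x\le(K-1+\varepsilon)\varepsilon$, which gives $K\ge2-\varepsilon$. Let $\varepsilon\to0$. ■

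## References

Azéma, J., and Yor, M. 1979. Une solution simple au problème de Skorokhod. In *Séminaire de Probabilités XIII*.

Bottou, L., et al. 2013. Counterfactual reasoning and learning systems: The example of computational advertising. *Journal of Machine Learning Research* 14.

Bourigault, P., and Bourigault, E. 2026. Coverage cliffs in off-policy quantile certification. arXiv:2610.22565.

Caffo, B. S.; Booth, J. G.; and Davison, A. C. 2002. Empirical supremum rejection sampling. *Biometrika* 89.

Dubins, L. E., and Gilat, D. 1978. On the distribution of maxima of martingales. *Proceedings of the American Mathematical Society* 68.

Hesterberg, T. 1995. Weighted average importance sampling and defensive mixture distributions. *Technometrics* 37.

Huang, A.; Leqi, L.; Lipton, Z. C.; and Azizzadenesheli, K. 2021. Off-policy risk assessment in contextual bandits. In *NeurIPS*.

Jiang, N., and Li, L. 2016. Doubly robust off-policy value evaluation for reinforcement learning. In *ICML*.

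Karampatziakis, N.; Mineiro, P.; and Ramdas, A. 2021. Off-policy confidence sequences. In *ICML*.

Kuzborskij, I.; Vernade, C.; György, A.; and Szepesvári, C. 2021. Confident off-policy evaluation and selection through self-normalized importance weighting. In *AISTATS*.

Massart, P. 1990. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *The Annals of Probability* 18.

Maurer, A., and Pontil, M. 2009. Empirical Bernstein bounds and sample variance penalization. In *COLT*.

Ming, J.; Ramdas, A.; Shen, Y.; Wang, R.; and Waudby-Smith, I. 2026. Combining e-values using demi-supermartingales. arXiv:2603.10329.

Thomas, P. S.; Theocharous, G.; and Ghavamzadeh, M. 2015. High confidence off-policy evaluation. In *AAAI*.

Vlassis, N., and Thomas, P. S. 2026. An exact distribution-free test for means of nonnegative random variables. Preprint.

Wang, R. 2026. The certification exponent: Instance-optimal sequential certification of policy improvement from history dependent logs. arXiv:2610.24345.

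Waudby-Smith, I.; Wu, L.; Ramdas, A.; Karampatziakis, N.; and Mineiro, P. 2022. Anytime-valid off-policy inference for contextual bandits. arXiv:2210.10768.
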